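\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1.15in]{geometry}
\usepackage{amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal M}
\newcommand{\A}{\mathcal A}
\newcommand{\Q}{\mathcal Q}
\newcommand{\R}{\mathbb R}
\newcommand{\Rb}{\overline{\mathbb R}}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\title{Admissible Certified Decisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A P-certified decision consists of an action and a bound on its loss that fails with probability at most $\alpha$. \citet{AC} show that minimax decisions over confidence sets form an essentially complete class. That class contains dominated rules, and their theorem does not say which confidence sets to use. We identify the minimal complete class. In any dominated model with compact actions and lower semicontinuous loss, every P-certified decision is weakly dominated by an admissible one. A rule is admissible if and only if it comes arbitrarily close, in a precise sense, to optimizing over a best posterior credible set. For Gaussian estimates and linear welfare, we determine which fixed-shape confidence sets give admissible rules. Bounded sets never do. The max-$t$ rule is admissible for choosing one option, but it can be uniformly improved when choosing a set of groups to treat.
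\end{abstract}

\maketitle

\section{Introduction}

An analyst who recommends an action is often asked how well it will perform. One answer is to report, along with the action $\delta(Y)$, a number $R(Y)$ such that
\begin{equation}\label{eq:cert}
P\{L(\delta(Y),\theta)\le R(Y)\}\ge 1-\alpha
\end{equation}
throughout the model. \citet{AC} call such a pair a \emph{P-certified decision}. Any confidence set $\hat\Theta(Y)$ yields one by the as-if optimization of \citet{Manski}:
\begin{equation}\label{eq:asif}
\delta(Y)\in\operatorname*{arg\,min}_{a\in\A}\sup_{\theta\in\hat\Theta(Y)}L(a,\theta),
\qquad R(Y)=\sup_{\theta\in\hat\Theta(Y)}L(\delta(Y),\theta).
\end{equation}
The main theorem of \citet{AC} is a converse. Every P-certified decision is weakly dominated by a rule of the form \eqref{eq:asif}, up to an arbitrarily small error in the minimization.

As those authors note, this leaves the choice of confidence set open. An as-if rule can be dominated, and their theorem offers no improvement on a rule that is already as-if. They show, for example, that the max-$t$ rule of \citet{CLRS} dominates studentized projection for the empirical winner. Whether the max-$t$ rule can itself be improved is a question their theorem cannot answer.

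We first replace their essentially complete class by the \emph{minimal} complete class (Theorem~\ref{thm:main}). We assume a dominated model, a compact action space and a lower semicontinuous loss, and we allow randomization. No structure is imposed on the parameter space. Every P-certified decision is then weakly dominated by an as-if decision that is admissible. The confidence sets that matter solve, at least approximately,
\[
\min_{S\subset\Theta}\ \{\text{price of the minimax loss over }S\ +\ \text{posterior mass outside }S\}.
\]
We measure how far a rule is from solving such a problem by a nonnegative \emph{gap}. The infimum of the gap over priors and prices equals the largest uniform improvement available. In continuous models, which include the Gaussian location model, the rules with gap exactly zero are dense among admissible rules (Theorem~\ref{thm:exact}).

We then obtain a criterion with no priors or limits for a leading special case: Gaussian estimates $X$, linear welfare, and a confidence set of fixed shape. The as-if rule is admissible if and only if the set has exact coverage and every sublevel set of the welfare guarantee is a translate of its shape, after a natural convexification (Theorem~\ref{thm:gauss}). This proves that the max-$t$ rule is admissible for choosing one option or dividing a budget. It also proves that several familiar as-if rules are inadmissible. These include all rules based on Wald ellipsoids and one of the neighborhood-mobility certificates in \citet{AC}.

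Apart from \citet{AC}, the closest work is \citet{Kiyani}, who derive optimal prediction sets when the joint distribution of features and label is known; see also \citet{WD}. That problem has one objective and one coverage constraint, whereas ours has both for every distribution in the model. \citet{BR} and \citet{Koning} extend the representation of valid decisions to general error criteria. The former also construct admissible rules for conformal risk control, and the latter reduces expected-utility maximization to a choice of e-values. \citet{VP} prove optimality of a robust optimization rule in a large-deviations limit. We know of no earlier finite-sample characterization of admissible P-certified decisions. Our proofs use several classical ideas, which we credit where they appear.

Section~\ref{sec:general} gives the general results, and Section~\ref{sec:gauss} treats the Gaussian problem. Proofs are in Appendix~\ref{app}.

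\section{Admissible P-certified decisions}\label{sec:general}

The model $\M$ is a set of pairs $m=(\theta_m,P_m)$, where $\theta_m\in\Theta$ and $P_m$ is the law of the data $X$. Nuisance parameters and partial identification are allowed. The loss is $L:\A\times\Theta\to\R$. A \emph{rule} $(\delta,R)$ is a measurable function of $Y=(X,U)$ with values in $\A\times\Rb$, where $U$ is an independent uniform variable and $\Rb=[-\infty,\infty]$. Fix $\alpha\in(0,1)$. The rule is \emph{P-certified} if
\[
e_m(\delta,R):=P_m\{L(\delta,\theta_m)>R\}\le\alpha\quad\text{for all }m\in\M.
\]

\begin{defn}
A rule $(\delta,R)$ \emph{weakly dominates} $(\tilde\delta,\tilde R)$ if $P_m(R\ge r)\le P_m(\tilde R\ge r)$ for all $m$ and $r$. It \emph{strictly dominates} if, in addition, some inequality is strict. A P-certified decision is \emph{admissible} if no P-certified decision strictly dominates it.
\end{defn}

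Weak dominance is the order used by \citet{AC}. A class is \emph{complete} if every P-certified decision outside it is strictly dominated by a member. A complete class contains all admissible rules. Hence, if the admissible rules form a complete class, it is the minimal one.

\begin{assumption}\label{as:basic}
The data $X$ take values in a standard Borel space, and all $P_m$ have densities with respect to one $\sigma$-finite measure. The space $\A$ is compact metric, and $L(\cdot,\theta)$ is lower semicontinuous for each $\theta$.
\end{assumption}

Write
\[
S(a,r)=\{\theta:L(a,\theta)\le r\},\qquad V(S)=\min_{a\in\A}\sup_{\theta\in S}L(a,\theta),
\]
with $V(\emptyset)=-\infty$. The observation behind the theorem of \citet{AC}, and its counterpart in \citet{Kiyani}, is that $S(\delta,R)$ is a confidence set whenever $(\delta,R)$ is P-certified, and that $V(S(\delta,R))\le R$.

\subsection{The minimal complete class}

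Since $L^1$ is separable, there is a sequence $(P_{m_j})$ that is dense in $\{P_m\}$ in total variation. The mixture $\mu=\sum_{j\ge1}2^{-j}P_{m_j}$ dominates the model, and we put $f_m=dP_m/d\mu$. Fix a continuous, strictly increasing $\phi:\Rb\to[0,1]$, and measure the overall size of a certificate by
\[
J(R)=\E_\mu[\phi(R)].
\]

A \emph{price} is a function $b(x,r)\in[0,\infty)$ that is measurable in $x$, continuous and nondecreasing in $r\in\Rb$, and has $\E_\mu[b(X,\infty)]<\infty$. It is \emph{simple} if
\begin{equation}\label{eq:simple}
b(x,r)=\phi(r)+\sum_{m\in F}B_m(r)f_m(x)
\end{equation}
for a finite $F\subset\M$ and continuous nondecreasing $B_m:\Rb\to[0,\infty)$.

Let $\lambda$ be a finite nonnegative measure on $\M$, for now with finite support. We regard it as an unnormalized prior, with unnormalized posterior
\[
\Lambda_x(S)=\int\one\{\theta_m\in S\}f_m(x)\,\lambda(dm).
\]
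Give the report $(a,r)$ the score $H(x,a,r)=b(x,r)+\Lambda_x(S(a,r)^c)$. Minimizing the score amounts to choosing a credible set:
\begin{equation}\label{eq:set}
\underline H(x):=\min_{a,r}H(x,a,r)=\min_{S\subset\Theta}\{b(x,V(S))+\Lambda_x(S^c)\}.
\end{equation}
Indeed, $V(S(a,r))\le r$ for every report, and if $a$ is minimax over $S$ then $S(a,V(S))\supset S$. The \emph{gap} of a P-certified decision is
\begin{equation}\label{eq:gap}
G_{b,\lambda}(\delta,R)=\E_\mu\big[H(X,\delta,R)-\underline H(X)\big]+\int\big(\alpha-e_m(\delta,R)\big)\,\lambda(dm).
\end{equation}
Both terms are nonnegative. The first measures the failure to solve \eqref{eq:set}. The second is the error probability left unused on the support of the prior.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{as:basic} holds, and let $(\tilde\delta,\tilde R)$ be P-certified.
\begin{enumerate}
\item[(i)] Among the P-certified decisions that weakly dominate $(\tilde\delta,\tilde R)$, some $(\delta,R)$ minimizes $J$. Every such minimizer is admissible.
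\item[(ii)] The improvement it achieves is
\begin{equation}\label{eq:dual}
J(\tilde R)-J(R)=\inf_{b,\lambda}G_{b,\lambda}(\tilde\delta,\tilde R),
\end{equation}
where $b$ ranges over simple prices and $\lambda$ over finitely supported measures. In particular, $(\tilde\delta,\tilde R)$ is admissible if and only if this infimum is zero.
\item[(iii)] Every admissible $(\delta,R)$ satisfies \eqref{eq:asif} exactly, $\mu$-almost surely, with $\hat\Theta=S(\delta,R)$.
\end{enumerate}
Hence the P-certified decisions with $\inf_{b,\lambda}G_{b,\lambda}=0$ form the minimal complete class.
\end{theorem}

Under Assumption~\ref{as:basic}, parts (i) and (iii) give Theorem 1 of \citet{AC} with no optimization error, and with a dominating rule that cannot be improved further. Part (ii) says which as-if rules remain. It also shows that any single pair $(b,\lambda)$ gives an upper bound on how much a proposed rule can be improved.

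\begin{remark}[Role of the assumptions]
Neither compactness nor domination can be dropped from part (i). If $\A=(0,1]$ and $L(a,\theta)=a$, every rule is improved by reporting $(\delta/2,\delta/2)$ on the event $R\ge\delta$. For domination, let $X=\theta\in[0,1]$, with a single action whose loss is $\one_N(\theta)$ for a non-Borel set $N$. A rule can be modified at any one point $x$. An admissible rule would therefore report $-\infty$ with probability $\alpha$ and $\one_N(x)$ otherwise, at every $x$, and no such rule is measurable.

Randomized rules also cannot be left out of a complete class. In the Gaussian location model on $\R^d$, let $\tilde R=-\infty$ if $U\le\alpha$ and $\tilde R=\infty$ otherwise. A P-certified rule that weakly dominates it has $P_\theta(R=-\infty)=\alpha$ for all $\theta$. By completeness of the Gaussian family, $P(R=-\infty\mid X)=\alpha$.
\end{remark}

\subsection{Optimality in continuous models}

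With some continuity, optimal rules solve \eqref{eq:set} exactly for a single prior.

\begin{assumption}\label{as:cont}
$\M$ is a locally compact separable metric space, and $(a,m)\mapsto L(a,\theta_m)$ is continuous. For every $x$, the map $m\mapsto f_m(x)$ is continuous and vanishes at infinity.
\end{assumption}

The condition on densities can be checked with any dominating measure, since passing to $\mu$ multiplies them by a function of $x$. It holds for continuous densities on a compact $\M$, and for $X\sim N(\theta,\Sigma)$ with $\theta\in\R^d$ and $\Sigma$ known and nonsingular. We now allow any finite Borel measure $\lambda$, and restrict \eqref{eq:set} to sets $S$ for which $\{m:\theta_m\in S\}$ is Borel.

\begin{defn}
A P-certified decision is a \emph{credible-set rule} if $G_{b,\lambda}(\delta,R)=0$ for some simple price $b$ and finite Borel measure $\lambda$.
\end{defn}

Such a rule optimizes against a credible set that has the smallest minimax loss among sets of at least the same posterior probability. That probability may vary with the data. Frequentist coverage is at least $1-\alpha$ everywhere, with equality for $\lambda$-almost every $m$.

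\begin{theorem}\label{thm:exact}
Suppose Assumptions~\ref{as:basic} and~\ref{as:cont} hold.
\begin{enumerate}
\item[(i)] For every price $b$, the minimum of $\E_\mu[b(X,R)]$ over P-certified decisions is attained. There is a finite Borel measure $\lambda$ such that the minimizers are exactly the P-certified decisions with $G_{b,\lambda}=0$.
\item[(ii)] Every credible-set rule is admissible. Conversely, for every admissible $(\delta,R)$ there are credible-set rules $(\delta_n,R_n)$ such that $R_n\to R$ in distribution under every $P_m$.
\end{enumerate}
\end{theorem}

Part (i) covers the criterion $\int\E_m[B(R,m)]\,\pi(dm)$ for any prior $\pi$ and any bounded continuous $B\ge0$ that is nondecreasing in $R$: take $b(x,r)=\int B(r,m)f_m(x)\,\pi(dm)$. Unlike the uniform optimality result in Theorem 2 of \citet{AC}, it needs neither a scalar parameter nor a monotone loss.

\begin{remark}[Relation to earlier results]
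Theorem~\ref{thm:main}(ii) is in the tradition of the limit-of-Bayes condition of \citet{Stein55}, and Theorem~\ref{thm:exact}(ii) is an analogue of the density theorem of \citet{ABB}. Obtaining a least favorable prior from a condition of vanishing at infinity goes back to \citet{Lehmann}. \citet{EMW} use trial priors to bound the power of tests, and \citet{MN} construct priors whose credible sets have frequentist coverage. Problem \eqref{eq:set} has the form found by \citet{Kiyani} for prediction, with the measure $\lambda$ replacing their scalar multiplier.
\end{remark}

\section{Illustrations with Gaussian estimates}\label{sec:gauss}

Let $X=\theta+Z$, where $\theta\in\R^d$ and $Z\sim N(0,\Sigma)$ with $\Sigma$ known and nonsingular. Action $a$ has welfare $u_a(\theta)=v_a\cdot\theta+\beta_a=-L(a,\theta)$. We call it \emph{risky} if $v_a\ne0$. We state certificates as welfare guarantees $W=-R$.

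Consider a confidence set $X-K_0$, where $K_0$ is Borel and $P(Z\in K_0)\ge1-\alpha$. Put $h_a=\sup_{z\in K_0}v_a\cdot z$. The as-if rule reports
\[
W(X)=\max_{a\in\A}\{u_a(X)-h_a\},
\]
together with a measurable maximizer $\delta$. The rule is unchanged if $K_0$ is enlarged to the closed convex set
\[
K=\{z:v_a\cdot z\le h_a\text{ for all }a\}.
\]

\begin{assumption}\label{as:lin}
$\A$ is compact metric, and $a\mapsto(v_a,\beta_a,h_a)$ is finite and continuous. Some action is risky, and there is $\kappa>0$ with $|v_a|\ge\kappa$ for all risky $a$.
\end{assumption}

For a finite menu, this asks only that some action be risky and that each $h_a$ be finite.

\subsection{Which confidence sets are admissible?}

Write $C_t=\{x:W(x)\le t\}$.

\begin{theorem}\label{thm:gauss}
Under Assumption~\ref{as:lin}, the following are equivalent.
\begin{enumerate}
\item[(a)] The as-if rule $(\delta,W)$ is admissible.
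\item[(b)] There are no $x_0\in\R^d$ and $\epsilon>0$ such that $W(X)+\epsilon\one\{|X-x_0|\le\epsilon\}$ is a valid level-$(1-\alpha)$ guarantee for $\delta$.
\item[(c)] $P(Z\in K)=1-\alpha$, and $C_t$ is a translate of $K$ for every $t>\inf W$.
\end{enumerate}
\end{theorem}

Competitors in (a) may randomize and choose different actions. Yet by (b), an inadmissible rule can always be improved with the same action and a guarantee that is at least as high on every data set. The implication from (c) to (a) uses the argument of \citet{Birnbaum} and \citet{Stein56} for tests with convex acceptance regions. Most of the work is in the converse, which shows that nearly exact coverage along a sequence of parameters forces a sublevel set of $W$ to have the shape of $K$.

Condition (c) is often easy to check. Say that the actions \emph{can tie at level $t$} if some $\theta$ has $u_a(\theta)=t$ for all risky $a$. Call a risky action $a$ \emph{exposed} if there is $z_a\in K$ such that $a$ is the only risky action $a'$ with $v_{a'}\cdot z_a=h_{a'}$.

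\begin{cor}\label{cor}
Suppose Assumption~\ref{as:lin} holds.
\begin{enumerate}
\item[(i)] If $K_0$ is bounded, the as-if rule is inadmissible.
\item[(ii)] If $P(Z\in K)=1-\alpha$ and the actions can tie at every level, it is admissible.
\item[(iii)] If all risky actions are exposed, the conditions in (ii) are also necessary.
\end{enumerate}
\end{cor}

Part (i) covers Wald ellipsoids and two-sided rectangles in every dimension.

\subsection{Winners, targeting, and neighborhoods}

Let $\alpha<1/2$ and $\sigma_a^2=v_a\cdot\Sigma v_a$. The max-$t$ rule uses $K_0=\{z:v_a\cdot z\le c\sigma_a\text{ for all }a\}$, with $c>0$ chosen to give probability exactly $1-\alpha$. By Cauchy--Schwarz, $z_a=c\Sigma v_a/\sigma_a$ lies in $K_0$, so $h_a=c\sigma_a$. The same point exposes $a$ unless another action's vector is a positive multiple of $v_a$. If no two are positively proportional, then \emph{the max-$t$ rule is admissible if and only if the actions can tie at every level.}

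\begin{example}[Inference on winners]
Let $u_a(\theta)=\theta_a+\beta_a$ for $a=1,\dots,d$. The actions can tie at every level, so the max-$t$ rule is admissible for every $\Sigma$. So is the exactly calibrated one-sided fixed-width rule. In particular, the conditional and hybrid bounds of \citet{AKM} cannot strictly dominate either one. The max-$t$ rule is also admissible for dividing a budget, where $u_a(\theta)=a\cdot\theta$ and $\A$ is a compact subset of the simplex, since all allocations tie at $\theta=(t,\dots,t)$.
\end{example}

\begin{example}[Targeting]\label{ex:target}
Let an action be a nonempty set $a$ of groups to treat, out of $d\ge2$, with $u_a(\theta)=\sum_{j\in a}\theta_j$. A tie requires $\theta_1=\theta_2=\theta_1+\theta_2$, so it can occur only at level zero. The max-$t$ rule is therefore inadmissible. This remains true if treating nobody is added to the menu.
\end{example}

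\begin{example}[Creating Moves to Opportunity]
\citet{AC} recommend a set $a$ of $k<d$ Census tracts. In their specification with voucher origins and uniform destinations ($\rho=1$ in their notation), $\beta_a=0$ and $v_a=\one_a/k-\omega$, where $\omega$ is the distribution of origins. Their fixed-width set has $K_0=\{z:v_a\cdot z\le c\text{ for all }a\}$, with $c>0$. Suppose $\omega$ puts mass on more than $k$ tracts. Then $z_a=c\one_a/(1-\omega\cdot\one_a)$ satisfies
\[
v_{a'}\cdot z_a=c\,\frac{|a\cap a'|/k-\omega\cdot\one_a}{1-\omega\cdot\one_a}\le c,
\]
with equality only for $a'=a$. So every action is exposed. A tie forces all coordinates of $\theta$ to be equal, and then all actions have welfare zero. The fixed-width certificate is therefore inadmissible.
\end{example}

The improvement in the last two examples need not be small. Where the chosen action is clearly best, almost all of the correction for multiplicity can be removed at no cost elsewhere. Call a set a \emph{slab} if it is the region between two parallel hyperplanes.

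\begin{prop}\label{prop:gain}
Suppose Assumption~\ref{as:lin} holds, $\A$ is finite, all actions are risky and exposed, $K$ is not a slab, and there is a level at which the actions cannot tie. For every $\alpha'<\alpha$ close enough to $\alpha$, there is $M<\infty$ such that
\[
W_M=\begin{cases}
u_\delta(X)-\Phi^{-1}(1-\alpha')\,\sigma_\delta&\text{if }u_\delta(X)\ge M+\max\{0,\max_{a\ne\delta}u_a(X)\},\\
W(X)&\text{otherwise}
\end{cases}
\]
is a valid level-$(1-\alpha)$ guarantee for $\delta$, and $W_M\ge W(X)$ always.
\end{prop}

In Example~\ref{ex:target} with $\Sigma=I$, the max-$t$ critical value is of order $\sqrt d$. At $\alpha=0.05$, Proposition~\ref{prop:gain} replaces it by about $1.65$ on the stated event. The proof does not give a numerical value for $M$.

\section{Conclusion}

Restricting attention to as-if decisions loses nothing, but it does not exclude dominated rules. We have characterized the rules that remain once these are removed, in terms of optimal credible sets under least favorable priors. For Gaussian estimates and linear welfare, admissibility of a fixed-shape set reduces to a geometric condition, and the same max-$t$ construction can pass or fail it depending on the menu of actions. Computing admissible replacements for large menus remains open.

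\appendix

\section{Proofs}\label{app}

\subsection{Preliminaries}

Identify a rule with the conditional law $q$ of $(\delta,R)$ given $X$, up to $\mu$-null sets. Every Markov kernel into $\A\times\Rb$ arises from a function of $(X,U)$. Let $\Q$ be the convex set of these kernels, and write $R_q$, $J(q)$ and $e_m(q)$ for the associated quantities. We use two standard facts.

\emph{Compactness} \citep[see][]{Balder}. Give $\Q$ the weakest topology in which $q\mapsto\E_\mu[g(X,\delta,R)]$ is continuous whenever $g$ is measurable in $x$, continuous in $(a,r)$, and bounded in absolute value by an integrable function of $x$. Since $\A\times\Rb$ is compact metric, $\Q$ is compact. It is metrizable because $L^1(\mu)$ is separable.

\emph{Minimax} \citep{Fan}. Let $\mathcal L(q,w)$ be real-valued on the product of a compact convex set and a convex set, affine in each argument, and lower semicontinuous in $q$. Then $\min_q\sup_w\mathcal L=\sup_w\min_q\mathcal L$.

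The set $\{(a,r):L(a,\theta)>r\}$ is open, so its indicator is an increasing limit of continuous functions. Hence each $e_m$ is lower semicontinuous, and the set $\Q_\alpha$ of P-certified decisions is compact and convex. It contains any rule with $R=\infty$. Also, $q$ weakly dominates $\tilde q$ if and only if
\begin{equation}\label{eq:dom}
\E_m[B(R_q)]\le\E_m[B(R_{\tilde q})]
\end{equation}
for all $m$ and all continuous nondecreasing $B:\Rb\to[0,\infty)$. This is a closed condition on $q$.

If $q$ weakly dominates $\tilde q$, then $J(q)\le J(\tilde q)$, \emph{with strict inequality if and only if the dominance is strict}. To see this, suppose $J(q)=J(\tilde q)$. Under each $P_{m_j}$, the variables $\phi(R_q)$ and $\phi(R_{\tilde q})$ are stochastically ordered and have equal means, so they have the same law. By density, the same holds under every $P_m$. The other direction is immediate.

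Finally, put $D(b,\lambda)=\E_\mu[\underline H(X)]-\alpha\lambda(\M)$. Since $\E_\mu[\Lambda_X(S(\delta,R)^c)]=\int e_m(q)\,\lambda(dm)$,
\begin{equation}\label{eq:GD}
G_{b,\lambda}(q)=\E_\mu[b(X,R_q)]-D(b,\lambda).
\end{equation}
If $\lambda$ has finite support, only the finitely many subsets of $\{\theta_m:m\in\operatorname{supp}\lambda\}$ need be considered in \eqref{eq:set}. The score then has a measurable pointwise minimizer, and
\begin{equation}\label{eq:minD}
\min_{q\in\Q}\Big\{\E_\mu[b(X,R_q)]+\int(e_m(q)-\alpha)\,\lambda(dm)\Big\}=D(b,\lambda).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

(i) Let $\mathcal D\subset\Q_\alpha$ be the set of P-certified rules that weakly dominate $\tilde q=(\tilde\delta,\tilde R)$. It is nonempty and compact, so the continuous function $J$ has a minimizer on it. A P-certified rule that strictly dominated the minimizer would lie in $\mathcal D$ and have smaller $J$.

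(ii) Let $w$ range over the convex set of families $(B_m,\lambda_m)_{m\in\M}$ with finitely many nonzero entries, where $\lambda_m\ge0$ and $B_m$ is as in \eqref{eq:simple}. For $q\in\Q$ put
\[
\mathcal L(q,w)=J(q)+\sum_m\big(\E_m[B_m(R_q)]-\E_m[B_m(\tilde R)]\big)+\sum_m\lambda_m(e_m(q)-\alpha).
\]
By \eqref{eq:dom}, $\sup_w\mathcal L(q,w)$ equals $J(q)$ on $\mathcal D$ and $+\infty$ elsewhere. Let $b$ and $\lambda$ be the simple price and the measure defined by $w$. By \eqref{eq:minD} and \eqref{eq:GD},
\[
\min_q\mathcal L(q,w)=D(b,\lambda)-\E_\mu[b(X,\tilde R)]+J(\tilde q)=J(\tilde q)-G_{b,\lambda}(\tilde q).
\]
The minimax theorem now gives \eqref{eq:dual}. If the infimum is zero, then $\tilde q$ minimizes $J$ on $\mathcal D$ and is admissible by (i). If it is positive, the minimizer strictly dominates $\tilde q$.

(iii) Let $(\delta,R)$ be admissible and write $S=S(\delta,R)$. By (ii) there are $(b_n,\lambda_n)$ with gaps tending to zero. Let $\Theta_0$ be the countable set of all $\theta_m$ with $m$ in the support of some $\lambda_n$. Put $R_0=V(S\cap\Theta_0)\le R$.

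By compactness and lower semicontinuity, $V$ is continuous along increasing unions. So $R_0$ is a limit of variables $V(S\cap\Theta_k)$ with $\Theta_k$ finite. Each of these is a function of finitely many measurable indicators, so $R_0$ is measurable. Using the set $S\cap\Theta_0$ in \eqref{eq:set} gives
\[
H_n(X,\delta,R)-\underline H_n(X)\ge b_n(X,R)-b_n(X,R_0)\ge\phi(R)-\phi(R_0)\ge0.
\]
Take expectations and let $n\to\infty$. Then $R=R_0$ almost surely, and on that event
\[
R=R_0\le V(S)\le\sup_{\theta\in S}L(\delta,\theta)\le R.
\]
This is \eqref{eq:asif}. The final assertion of the theorem follows from (i) and (ii). \qed

\subsection{Proof of Theorem~\ref{thm:exact}}

We first check that $\underline H$ is measurable for a finite Borel $\lambda$. Replace $\one\{L>r\}$ in the score by $\min\{1,k(\phi(L)-\phi(r))_+\}$. The resulting scores are measurable in $x$, continuous in $(a,r)$, and increase to $H$ as $k\to\infty$. Their minima are measurable, and by compactness they increase to the minimum of $H$, which is attained.

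(i) By compactness the minimum is attained. Call its value $D^*\ge0$. The minimax theorem and \eqref{eq:minD} give finitely supported $\lambda_n$ with $D(b,\lambda_n)\to D^*$. Since $\underline H_n(x)\le b(x,\infty)$, we have
\[
\alpha\lambda_n(\M)\le\E_\mu[b(X,\infty)]-D(b,\lambda_n),
\]
so the masses are bounded. Along a subsequence, $\lambda_n$ converges against continuous functions vanishing at infinity to a finite measure $\lambda$, with $\lambda(\M)\le\liminf\lambda_n(\M)$. By Assumption~\ref{as:cont}, for every $x$ the measures $f_m(x)\lambda_n(dm)$ then converge to $f_m(x)\lambda(dm)$ against all bounded continuous functions.

Fix $x$, $a$, $r<\infty$, and a real $r'>r$. The set $\{m:L(a,\theta_m)\ge r'\}$ is closed. It contains $\{m:L(a,\theta_m)>r'\}$ and is contained in $\{m:L(a,\theta_m)>r\}$. The portmanteau theorem therefore gives
\[
\limsup_n\underline H_n(x)\le\limsup_nH_n(x,a,r')\le b(x,r')+\Lambda_x(S(a,r)^c).
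\]
Letting $r'\downarrow r$ bounds the left side by $H(x,a,r)$. This bound also holds for $r=\infty$. Hence $\limsup_n\underline H_n\le\underline H$. Fatou's lemma, applied to $b(\cdot,\infty)-\underline H_n$, gives $D(b,\lambda)\ge D^*$. Gaps are nonnegative, so \eqref{eq:GD} forces $D(b,\lambda)=D^*$. Thus $G_{b,\lambda}(q)=\E_\mu[b(X,R_q)]-D^*$ on $\Q_\alpha$, which proves (i).

(ii) By \eqref{eq:GD}, a credible-set rule minimizes $J(q)+\sum_{m\in F}\E_m[B_m(R_q)]$ over $\Q_\alpha$. A rule that strictly dominated it would have a smaller value, so it is admissible.

Now let $q^*$ be admissible. Consider the functions $B$ that equal $0$ below one rational number, equal $1$ above a larger one, and are linear in between. Enumerate as $T_1,T_2,\dots$ the functionals
\[
q\mapsto\E_{m_j}[B(R_q)]-\E_{m_j}[B(R_{q^*})]
\]
for all such $B$ and all $j$. If $T_i(q)\le0$ for all $i$, then $q$ weakly dominates $q^*$, by pointwise approximation of $\one\{\cdot\ge r\}$ and density of the $P_{m_j}$.

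Let $q_n$ minimize $J(q)+n\sum_{i\le n}(T_i(q)_+)^2$ over $\Q_\alpha$. Differentiating along segments from $q_n$ shows that $q_n$ also minimizes
\[
J(q)+\sum_{i\le n}2n\,T_i(q_n)_+\,T_i(q)
\]
over $\Q_\alpha$. Up to a constant, this is $\E_\mu[b_n(X,R_q)]$ for a simple price $b_n$. By (i), $q_n$ is a credible-set rule.

Comparison with $q^*$ gives $(T_i(q_n)_+)^2\le1/n$ for $i\le n$. So every limit point of $(q_n)$ is P-certified and weakly dominates $q^*$. Since $q^*$ is admissible, the certificate of each limit point has the law of $R_{q^*}$ under every $P_m$. By compactness, $\E_m[g(R_{q_n})]\to\E_m[g(R_{q^*})]$ for every $m$ and every continuous $g:\Rb\to\R$. \qed

\subsection{Proof of Theorem~\ref{thm:gauss}}

The function $W$ is convex, Lipschitz, and unbounded above. If $a$ is a maximizer at $x$, then $v_a$ is a subgradient of $W$ at $x$. In particular, $a$ is risky whenever $W(x)>\inf W$. The set $K$ has positive probability and hence nonempty interior. Since $h_a=\sup_{z\in K}v_a\cdot z$,
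\begin{equation}\label{eq:ubar}
\bar u(\theta):=\max_au_a(\theta)=\sup_{z\in K}W(\theta+z).
\end{equation}
The guarantee holds exactly when $v_\delta\cdot Z\le h_\delta$, and $v_\delta=\nabla W(X)$ almost surely. Its coverage is therefore
\begin{equation}\label{eq:cov}
p(\theta)=P\Big\{\nabla W(\theta+Z)\cdot Z\le\sup_{k\in K}\nabla W(\theta+Z)\cdot k\Big\}\ge P(Z\in K)\ge1-\alpha.
\end{equation}

\begin{lemma}\label{lem}
Suppose $K$ is not a slab and $p(\theta_n)\to P(Z\in K)$. Along a subsequence, $g_n(z)=W(\theta_n+z)-\bar u(\theta_n)$ converges locally uniformly to a convex function $g$ with $\{g\le0\}=K$ and $g=0$ on $\partial K$.
\end{lemma}

\begin{proof}
The $g_n$ are convex and uniformly Lipschitz, and $g_n\le0$ on $K$ by \eqref{eq:ubar}. If $a_n^*$ maximizes $u_a(\theta_n)$, then $g_n(z)\ge v_{a_n^*}\cdot z-h_{a_n^*}$. By Arzel\`a--Ascoli and compactness of $\A$, we may assume that $g_n\to g$ locally uniformly and $a_n^*\to a^*$. Then
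\begin{equation}\label{eq:gbounds}
g\le0\text{ on }K,\qquad g(z)\ge v_{a^*}\cdot z-h_{a^*}\text{ for all }z.
\end{equation}

\emph{Step 1: subgradients normal to $K$.} Pass to a further subsequence along which $\sum_n\{p(\theta_n)-P(Z\in K)\}<\infty$. By \eqref{eq:cov} and Borel--Cantelli, for almost every $z\notin K$ and all large $n$,
\[
\nabla g_n(z)\cdot z>\sup_{k\in K}\nabla g_n(z)\cdot k.
\]
Such a gradient is a nonzero $v_a$, so its norm is at least $\kappa$. Gradients of converging finite convex functions converge wherever all the functions and the limit are differentiable \citep[Theorem 24.5]{Rock}. So for almost every $z\notin K$, we have $|\nabla g(z)|\ge\kappa$ and $\nabla g(z)\cdot(z-k)\ge0$ for all $k\in K$. Let such points approach any $y\in\partial K$. A limit point of their gradients is a subgradient $\nu_y$ of $g$ at $y$, with
\begin{equation}\label{eq:normal}
\nu_y\ne0,\qquad\nu_y\cdot(y-k)\ge0\quad\text{for all }k\in K.
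\end{equation}

\emph{Step 2: $g=0$ on $\partial K$.} Let $y(s)$ be a Lipschitz path in $\partial K$. Let $s_0$ be an interior point at which both $y$ and $g\circ y$ are differentiable, and put $\nu=\nu_{y(s_0)}$. By \eqref{eq:normal}, $\nu\cdot y(s)$ has a maximum at $s_0$. By the subgradient inequality, $g(y(s))-\nu\cdot y(s)$ has a minimum there. Both derivatives vanish, so $g\circ y$ has derivative zero almost everywhere and is constant.

The boundary of a closed convex set with nonempty interior is locally a Lipschitz graph, and it is connected unless the set is a slab. Hence $g$ is constant on $\partial K$. The function $v_{a^*}\cdot z$ has the same supremum $h_{a^*}$ on $\partial K$ as on $K$. This is trivial if $v_{a^*}=0$, and otherwise follows by moving from any point of $K$ in direction $v_{a^*}$ until the boundary is reached. By \eqref{eq:gbounds}, the constant is zero.

\emph{Step 3: $g>0$ outside $K$.} Let $z\notin K$ and let $k$ be interior to $K$. The segment from $k$ to $z$ meets $\partial K$ at some $y$. By \eqref{eq:normal}, $\nu_y\cdot(y-k)>0$. Since $z-y$ is a positive multiple of $y-k$, we get $g(z)\ge g(y)+\nu_y\cdot(z-y)>0$.
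\end{proof}

\noindent\textbf{(a) implies (b).} A valid guarantee of the form in (b) would strictly dominate $W$.

\medskip
\noindent\textbf{(b) implies (c).} Fix any $x_0$ with $t:=W(x_0)>\inf W$. Every $t>\inf W$ arises in this way. By (b), raising $W$ by $1/n$ on the ball of radius $1/n$ about $x_0$ brings coverage below $1-\alpha$ at some $\theta_n$. The probability of this ball tends to zero uniformly in $\theta$. With \eqref{eq:cov}, this gives
\begin{equation}\label{eq:tight}
P(Z\in K)=1-\alpha,\qquad p(\theta_n)\to P(Z\in K).
\end{equation}
Coverage at $\theta_n$ has fallen, so at some $x_n$ in the ball, with maximizer $a_n$, the old guarantee holds and the new one fails. With $z_n=x_n-\theta_n$, this says
\begin{equation}\label{eq:touch}
0\le u_{a_n}(\theta_n)-W(x_n)=h_{a_n}-v_{a_n}\cdot z_n<1/n.
\end{equation}
Since $W(x_n)\to t>\inf W$, the action $a_n$ is risky for large $n$. Along a subsequence, $a_n\to a$ with $|v_a|\ge\kappa$.

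\emph{Step 1: $K$ is not a slab.} Suppose $K=\{z:k_-\le e\cdot z\le k_+\}$ for a unit vector $e$. Each $v_a$ is then a multiple of $e$, and some are positive multiples. So $W$ is a convex function of $e\cdot x$ that is strictly increasing above some point $s_0$. Apply the construction above to an $x_0$ with $e\cdot x_0>s_0+k_+-k_-+2$. Then $v_{a_n}$ is a positive multiple of $e$, and \eqref{eq:touch} gives $e\cdot\theta_n\to e\cdot x_0-k_+$.

For large $n$, on the event $k_--1\le e\cdot Z<k_-$ we have $e\cdot(\theta_n+Z)>s_0$. The chosen $v_\delta$ is then a positive multiple of $e$, so the guarantee holds. This event has positive probability and is disjoint from $\{Z\in K\}$, which contradicts \eqref{eq:tight}.

Return to a general $x_0$. Replace $x_0$, $x_n$ and $\theta_n$ by their orthogonal projections onto the span of the vectors $v_a$. This leaves $t$, \eqref{eq:tight} and \eqref{eq:touch} unchanged. Take $g_n\to g$ as in Lemma~\ref{lem}. By \eqref{eq:touch}, $g_n(z_n)\le0$.

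\emph{Step 2: $(z_n)$ is bounded.} Otherwise, along a subsequence, $\rho_n=|z_n|\to\infty$ and $z_n/\rho_n\to w$, a unit vector in the span. By \eqref{eq:touch}, $v_a\cdot w=0$. Put $\psi(y)=\max_{a'}v_{a'}\cdot y$. We claim that
\begin{equation}\label{eq:rec}
\text{if }g_n(y_n)\le0\text{ for large }n\text{ and }y_n/\rho_n\to y,\text{ then }\psi(y)\le0.
\end{equation}
Indeed, for $k\in K$ and $s>0$, convexity gives $g_n(k+s(y_n-k)/\rho_n)\le0$ for large $n$. So $g(k+sy)\le0$, and $k+sy\in K$ for all $s>0$. This proves \eqref{eq:rec}.

Taking $y_n=z_n$ gives $\psi(w)\le0$. As $w$ is a nonzero vector in the span, some $v_{a'}\cdot w$ is negative, so $\psi(-w)>0$. Choose $\eta>0$ with $\psi(\eta v_a)<\psi(-w)$, and put $y=w+\eta v_a$. Since $\theta_n/\rho_n\to-w$,
\[
g_n(\rho_ny)/\rho_n\to\psi(y-w)-\psi(-w)<0.
\]
So \eqref{eq:rec} gives $\psi(y)\le0$. But $v_a\cdot y=\eta|v_a|^2>0$, a contradiction.

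\emph{Step 3: the limit.} We may now assume that $\theta_n\to\theta$, so $g=W(\theta+\cdot)-\bar u(\theta)$. The point $z_0=x_0-\theta=\lim z_n$ has $g(z_0)\le0$ and so lies in $K$. By \eqref{eq:touch}, $v_a\cdot z_0=h_a$. Since $v_a\ne0$, it follows that $z_0\in\partial K$. Hence $g(z_0)=0$, that is, $\bar u(\theta)=t$. Therefore $C_t=\theta+\{g\le0\}=\theta+K$.

\medskip
\noindent\textbf{(c) implies (a).} Let a P-certified rule with guarantee $\tilde W$ weakly dominate $(\delta,W)$. Fix $t$ and put $\chi(x)=P(\tilde W\le t\mid X=x)$. Dominance says that
\begin{equation}\label{eq:chi}
\int(\chi-\one_{C_t})\,dP_\theta\le0\quad\text{for all }\theta.
\end{equation}
If $t<\inf W$, then $C_t$ is empty and $\chi=0=\one_{C_t}$ almost everywhere.

Let $t>\inf W$, and suppose $\chi>0$ on a set of positive measure outside $C_t$. The complement of the closed convex set $C_t$ is a countable union of open half-spaces. So $\chi>0$ on a set of positive measure in some half-space $\{w\cdot x>c\}$ disjoint from $C_t$. Taking $\theta=s\Sigma w$ in \eqref{eq:chi} gives
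\[
\int(\chi(x)-\one_{C_t}(x))\,e^{s(w\cdot x-c)}\,dP_0(x)\le0.
\]
As $s\to\infty$, the integral over the half-space tends to infinity, while the rest is at least $-1$. This contradiction shows that $\chi\le\one_{C_t}$ almost everywhere.

Now write $C_t=\theta_t+K$. By \eqref{eq:ubar}, $\bar u(\theta_t)\le t$. At $\theta_t$, a guarantee above $t$ therefore fails whichever action is taken. Validity of $\tilde W$ gives $\int\chi\,dP_{\theta_t}\ge1-\alpha=P_{\theta_t}(C_t)$. So $\chi=\one_{C_t}$ almost everywhere.

Under every $\theta$, the distribution functions of $\tilde W$ and $W$ thus agree at all $t\ne\inf W$, and hence everywhere by right-continuity. The dominance is not strict. \qed

\subsection{Proof of Corollary~\ref{cor}}

(i) Suppose (c) holds. Then $K\setminus K_0$ is Lebesgue null. Since $K$ is the closure of its interior, it lies in the closure of $K_0$ and is bounded. The sets $C_t$, $t>\inf W$, are strictly nested, so they cannot all be translates of a bounded set.

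(ii) Let $t>\inf W$ and let the actions tie at level $t$ under $\theta$. An action that is not risky has $h_a=0$ and $\beta_a\le\inf W<t$, so it does not constrain $C_t$. A risky action imposes the constraint $v_a\cdot(x-\theta)\le h_a$. So $C_t=\theta+K$.

(iii) Suppose (c) holds. Let $t>\inf W$ and $C_t=\theta+K$, so that $\bar u(\theta)\le t$. For a risky $a$, the point $\theta+z_a$ lies on $\partial C_t$. A maximizer $a'$ at this point is therefore risky and satisfies
\[
t=u_{a'}(\theta)+(v_{a'}\cdot z_a-h_{a'}).
\]
The first term is at most $t$ and the second is at most zero, so both bounds are attained. Exposure gives $a'=a$, and hence $u_a(\theta)=t$. Thus the actions can tie at every $t>\inf W$. The levels at which they can tie form an affine subset of $\R$, which must then be all of $\R$. \qed

\subsection{Proof of Proposition~\ref{prop:gain}}

There are at least two actions, since a single risky action can tie at every level. For $a'\ne a$, the half-space $\{v_a\cdot z\le h_a\}$ contains both $K$ and a neighborhood of $z_{a'}\in\partial K$. So $P(v_a\cdot Z>h_a)<\alpha$ for each $a$. For $\alpha'<\alpha$ close to $\alpha$, the number $\zeta=\Phi^{-1}(1-\alpha')$ therefore satisfies $\zeta\sigma_a\le h_a$ for all $a$. It follows that
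\begin{equation}\label{eq:sandwich}
W(X)\le W_M\le u_\delta(X)-\zeta\sigma_\delta.
\end{equation}
Let $E_M$ be the event in the definition of $W_M$. Suppose that, for every integer $n$, the guarantee $W_n$ fails with probability greater than $\alpha$ at some $\theta_n$.

Suppose first that $P_{\theta_n}(E_n)$ is bounded away from zero along a subsequence. Then $E_n$ occurs for some value of $Z$ in a fixed bounded set. So there are actions $a_n$ with $u_{a_n}(\theta_n)-\max_{a\ne a_n}u_a(\theta_n)\to\infty$, and hence $P_{\theta_n}(\delta=a_n)\to1$. By \eqref{eq:sandwich}, the failure probability is at most $\alpha'+o(1)$, a contradiction.

So $P_{\theta_n}(E_n)\to0$. Then $\limsup p(\theta_n)\le1-\alpha$, and by \eqref{eq:cov}, Lemma~\ref{lem} applies. Along a subsequence, $g_n(z_a)\to0$ for each $a$, where
\[
g_n(z_a)=\max_{a'}\{u_{a'}(\theta_n)-\bar u(\theta_n)+v_{a'}\cdot z_a-h_{a'}\}.
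\]
The terms with $a'\ne a$ are bounded above by a negative constant. Hence $u_a(\theta_n)-\bar u(\theta_n)\to0$ for every $a$.

At some outcome in $E_n$ the old guarantee holds under $\theta_n$ and the new one fails. Thus $\bar u(\theta_n)\ge n-\max_ah_a\to\infty$. The distance from $(s,\dots,s)$ to the affine space $\{(u_a(\theta))_{a\in\A}:\theta\in\R^d\}$ therefore tends to zero along $s=\bar u(\theta_n)\to\infty$. This distance is the norm of an affine function of $s$, so it vanishes identically. The actions can then tie at every level, contrary to assumption. \qed

\end{document}
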